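\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Qo}{Q^{(1)}}
\newcommand{\Po}{P^{(1)}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Fp}{\mathbb F_p}
\DeclareMathOperator{\tr}{Tr}

\title{Sharp bounds on quantum capacities via the private capacity of the complement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the quantum capacity of a finite-dimensional channel exceeds its coherent information by at most the private capacity of the complementary channel. Likewise, its private capacity exceeds its coherent information by at most the sum of the quantum and private capacities of the complement. This proves a conjecture of Hirche and Leditzky in a stronger form. Both bounds hold at every block length up to a logarithmic term, and the first can be refined to an identity. We also construct channels that attain both bounds at once, up to an additive constant, while all terms diverge. Hence no coefficient of a complementary capacity can be lowered on its own. Under the standard Gibbs and finite output entropy conditions, the asymptotic bounds extend to energy-constrained channels in infinite dimension.
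\end{abstract}

\section{Overview and main results}

The quantum capacity $Q(\cN)$ and the private capacity $P(\cN)$ of a channel are limits of optimization problems over more and more channel uses. The single-use versions, the coherent information $\Qo(\cN)$ and the private information $\Po(\cN)$, can lie far below these limits. We would like to know which property of a channel permits such a gap, and how large a gap it permits.

One answer comes from the complementary channel $\cN^c$, which describes what the environment receives. For degradable channels the four quantities coincide \cite{DS,Smith}. Watanabe \cite{Wat} reached the same conclusion assuming only $P(\cN^c)=0$, and Cross, Li and Smith \cite{CLS} obtained $Q=\Qo$ from a different entropic condition. Building on the approximate orders of \cite{HRS}, Hirche and Leditzky \cite[Corollary 2.4, Theorem 2.8]{HL} made these statements quantitative. They proved $P(\cN)\le Q(\cN)+Q(\cN^c)$ and
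\begin{equation}\label{eq:old}
Q(\cN)\le \Qo(\cN)+M(\cN^c),\qquad
P(\cN)\le \Po(\cN)+Q(\cN^c)+M(\cN^c).
\end{equation}
Here $M=\min\{R,P_E\}$ is the minimum of two auxiliary quantities recalled in Section~\ref{sec:def}. They conjectured that $M(\cN^c)$ can be replaced by the capacity $P(\cN^c)$ \cite[Conjecture 2.9]{HL}. Recent work on channel orders still uses the bounds in their original form \cite{Hir}.

We now summarize our results. Channels are finite-dimensional except in Appendix~\ref{app:energy}. Theorem~\ref{thm:main} states that
\begin{align}
Q(\cN)&\le \Qo(\cN)+P(\cN^c),\label{eq:Q}\\
P(\cN)&\le \Qo(\cN)+Q(\cN^c)+P(\cN^c).\label{eq:P}
\end{align}
This proves the conjecture, with $\Qo(\cN)$ in place of the larger $\Po(\cN)$ in the second line. The theorem also gives both inequalities for $n$ uses, with a correction $6(d^2-1)\log(n+2)$ that depends only on $n$ and the input dimension $d$. Corollary~\ref{cor:multi} extends \eqref{eq:Q} to tensor products of different channels.

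The idea is to shuffle the systems of a good multi-letter input. The shuffled input has the same coherent information, whereas its average over all shuffles has essentially no advantage over a single use. The difference is private information about the permutation, and it belongs to the environment. Theorem~\ref{thm:exact} turns this into an identity,
\begin{equation}
Q(\cN)=\sup_\sigma\,\{I_c(\sigma)+P_\sigma(\cN^c)\},
\end{equation}
where $I_c$ is the coherent information of an input and $P_\sigma$ is the regularized private information of ensembles whose average mimics $\sigma^{\otimes n}$. We have $P_\sigma\le\min\{P,R,P_E\}$, so the identity implies both the old and the new bounds. The improvement over \eqref{eq:old} can be arbitrarily large (Proposition~\ref{prop:sep}).

Section~\ref{sec:tight} shows that \eqref{eq:Q} and \eqref{eq:P} are sharp. For each odd prime $p$ we construct a channel $\cN_p$ with the following values, where $\ell=\frac1{14}\log p$ and the additive errors are bounded independently of $p$:
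\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
 &\Qo&\Po&Q&P\\\hline
\cN_p&12\ell&12\ell&14\ell&15\ell\\
\cN_p^c&0&0&\ell&2\ell
\end{array}
\end{equation}
In particular, the tempting analogue $P(\cN)\le\Po(\cN)+P(\cN^c)$ of \eqref{eq:Q} is false.

Some recent results are close to ours. Baghali Khanian, Leung and Smith \cite{BLS} showed that permutation-invariant inputs give no asymptotic advantage over $\Qo$, through a bound on a R\'enyi coherent information with correction $O(\sqrt n\log n)$. Any sublinear correction suffices for \eqref{eq:Q} once the permutation is used as a message. Our Lemma~\ref{lem:definetti} is proved independently of their result, and gives a two-sided, logarithmic estimate for von Neumann entropies. Symmetrization also underlies recent results on the entanglement cost \cite{PG,Sch}, and the asymptotic form of our bound on the classical capacity follows from the capacity formula in \cite{Sch}. Equality in $P(\cN)\le Q(\cN)+Q(\cN^c)$ is known for low-noise depolarizing channels \cite{Low}, but those have $Q=\Qo$.

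Section~\ref{sec:outlook} lists open problems. Appendix~\ref{app:energy} proves energy-constrained bounds in which the right-hand sides obey the same constraint as the left-hand sides.

\section{The regularized less noisy order and its implications}

\subsection{Definitions and notation}\label{sec:def}

Logarithms are in base two. We write $H$ for the von Neumann entropy and $D(\cdot\|\cdot)$ for the relative entropy. A channel $\cN\colon A\to B$ and its complement $\cN^c\colon A\to E$ are the two marginals of an isometry $A\to BE$. For a state $\rho$ on $A^n$ let
\[
I_c(\rho)=H(\cN^{\otimes n}(\rho))-H((\cN^c)^{\otimes n}(\rho)).
\]
Then $\Qo(\cN)$ is the maximum of $I_c$ for $n=1$. The private information $\Po(\cN)$ is the supremum of $I(U:B)-I(U:E)$ over ensembles with classical label $U$, and $\chi(\cN)$ is the supremum of $I(U:B)$. Their regularizations are the capacities $Q$, $P$ and $C$; for instance, $Q(\cN)=\lim_n\frac1n\Qo(\cN^{\otimes n})=\sup_n\frac1n\Qo(\cN^{\otimes n})$. See \cite{Wilde} for these coding theorems and for the standard entropy inequalities used below.

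A channel is called $\epsilon$-regularized less noisy if $P(\cN^c)\le\epsilon$ \cite{HRS}. The quantities in \eqref{eq:old} are as follows. First, $P_E(\cN)$ is the supremum of $I(V:B)-I(V:E)$ over all states on $VA$, with $V$ quantum. Second, $R(\cN)$ is the regularization of
\[
\sup_{\rho,\sigma}\{D(\cN(\rho)\|\cN(\sigma))-D(\cN^c(\rho)\|\cN^c(\sigma))\}.
\]
A Holevo information is an average of relative entropies, so $P\le R$.

As in \cite{Wat}, we use that every ensemble $\{p_u,\rho_u\}$ on $A^n$ with average $\bar\rho$ satisfies
\begin{equation}\label{eq:gap}
I(U:E^n)-I(U:B^n)=\sum_up_uI_c(\rho_u)-I_c(\bar\rho).
\end{equation}
This immediately gives the bound of \cite{HL}
\begin{equation}\label{eq:HL}
\Po(\cN^{\otimes n})\le\Qo(\cN^{\otimes n})+\Qo((\cN^c)^{\otimes n}).
\end{equation}

\subsection{Entropies of permutation-invariant states}

Let $d=\dim A$ and $\delta_n=(d^2-1)\log(n+2)$. The next lemma is a de Finetti theorem for output entropies. It uses the symmetric purification and the measurement of \cite{CKMR}, but it discards no systems.

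\begin{lemma}\label{lem:definetti}
Let $n\ge2$ and let $\omega$ be a permutation-invariant state on $A^n$. There is a probability measure $\mu$ on the states of $A$, whose mean is the one-site marginal of $\omega$, such that every channel $\Lambda$ with input $A$ satisfies
\begin{equation}
-4\delta_n\le H(\Lambda^{\otimes n}(\omega))-n\int H(\Lambda(\tau))\,d\mu(\tau)\le2\delta_n.
\end{equation}
\end{lemma}

\begin{proof}
Let $F=AA'$ with $A'\cong A$, and put $q=d^2$. The state $\omega$ has a purification in the symmetric subspace of $F^n$ \cite[Lemma II.5]{CKMR}. Fix disjoint sets $S,T$ of $m=\lfloor n/2\rfloor$ sites each. The marginals on $F_S$ and $F_T$ are supported on symmetric subspaces, of dimension
\[
s_m=\binom{m+q-1}{q-1}\le(m+1)^{q-1}.
\]
Measure $F_T$ with the POVM $s_m\,\phi^{\otimes m}d\phi$, where $d\phi$ is the uniform measure on pure states of $F$. Given the outcome $\phi$, the other sites are in a permutation-invariant state. Call its one-site marginal $\xi_\phi$, and let $\mu$ be the law of $\tr_{A'}\xi_\phi$. This measure has the stated mean. Entropies conditioned on $\phi$ will denote averages over the outcome.

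Since $s_{m+1}\int\phi^{\otimes(m+1)}d\phi$ is the symmetric projector,
\[
\Ex\tr(\phi\,\xi_\phi)=\frac{s_m}{s_{m+1}}=\frac{m+1}{m+q}.
\]
Apply $H(\xi_\phi)\le-\tr\xi_\phi\log\nu_\phi$ with the state $\nu_\phi=(I+m\phi)/(m+q)$ and average. This gives
\begin{equation}\label{eq:eta}
m\,\Ex H(\xi_\phi)\le m\log\frac{m+q}{m+1}+\frac{m(q-1)}{m+q}\log(m+1)\le\eta,
\qquad \eta:=(q-1)\log\bigl(e(m+1)\bigr).
\end{equation}

Write $B_i$ for the output of $\Lambda$ at site $i$, and $h=\int H(\Lambda(\tau))d\mu(\tau)$. The difference $mh-H(B_S|\phi)$ is the average relative entropy between the conditional state of $B_S$ and the product of its marginals. By data processing and \eqref{eq:eta},
\[
0\le mh-H(B_S|\phi)\le m\,\Ex H(\xi_\phi)-H(F_S|\phi)\le\eta.
\]
Data processing also gives
\[
0\le H(B_S)-H(B_S|\phi)\le H(F_S)\le\log s_m,\qquad
0\le I(B_S:B_T)\le I(F_S:F_T)\le2\log s_m.
\]
As $H(B_T)=H(B_S)$, we conclude that
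\[
-2\eta-2\log s_m\le H(B_SB_T)-2mh\le2\log s_m.
\]
If $n$ is odd, one site $i$ remains. It contributes
\[
H(B_i|B_SB_T)-h=I(\phi:B_i)-I(B_i:B_SB_T)\in[-2\log d,\log d].
\]
The claim follows from $m+1\le(n+2)/2$, $2\log d\le q-1$ and $2\log e<3$.
\end{proof}

Applying the lemma to $\cN$ and $\cN^c$ with the same measure yields
\begin{equation}\label{eq:PI}
I_c(\omega)\le n\Qo(\cN)+6\delta_n\qquad\text{for every permutation-invariant }\omega.
\end{equation}
We will also need to know when $\mu$ concentrates at a point.

\begin{lemma}\label{lem:twosite}
Let $\omega_n$ be permutation-invariant states on $A^n$, for $n$ in an unbounded set, whose two-site marginals converge to $\sigma\otimes\sigma$. Then $H(\Lambda^{\otimes n}(\omega_n))=nH(\Lambda(\sigma))+o(n)$ for every channel $\Lambda$.
\end{lemma}

\begin{proof}
Let $\mu_n$ be the measures from Lemma~\ref{lem:definetti}. Their means $\sigma_n$ converge to $\sigma$. Let $\Gamma$ be an informationally complete measurement with $k$ outcomes, and let $Y^n$ be the result of applying it to every site of $\omega_n$.

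By the assumption and Chebyshev's inequality, the type $t$ of $Y^n$ converges in probability to $\Gamma(\sigma)$. Given $t$, the string is uniform on its type class, which has at least $(n+1)^{-k}2^{nH(t)}$ elements. Hence $H(Y^n)\ge nH(\Gamma(\sigma))-o(n)$. The upper bound in Lemma~\ref{lem:definetti} now gives
\[
\int D(\Gamma(\tau)\|\Gamma(\sigma_n))\,d\mu_n(\tau)=H(\Gamma(\sigma_n))-\int H(\Gamma(\tau))\,d\mu_n(\tau)\longrightarrow0.
\]
By Pinsker's inequality and the injectivity of $\Gamma$, the measures $\mu_n$ converge weakly to the point mass at $\sigma$. Apply Lemma~\ref{lem:definetti} to $\Lambda$ and use the continuity of the entropy.
\end{proof}

\subsection{Capacity bounds}

We can now prove the main inequalities.

\begin{theorem}\label{thm:main}
Let $\cN$ be a finite-dimensional channel with input dimension $d$. For every $n\ge2$,
\begin{align}
\Qo(\cN^{\otimes n})&\le n\Qo(\cN)+\Po((\cN^c)^{\otimes n})+6\delta_n,\label{eq:nQ}\\
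\Po(\cN^{\otimes n})&\le n\Qo(\cN)+\Qo((\cN^c)^{\otimes n})+\Po((\cN^c)^{\otimes n})+6\delta_n,\label{eq:nP}\\
\chi(\cN^{\otimes n})&\le n\Qo(\cN)+\chi((\cN^c)^{\otimes n})+6\delta_n.\label{eq:nC}
\end{align}
Consequently \eqref{eq:Q} and \eqref{eq:P} hold, and $C(\cN)\le\Qo(\cN)+C(\cN^c)$.
\end{theorem}

\begin{proof}
Let $\rho$ attain $\Qo(\cN^{\otimes n})$. Consider the uniform ensemble of the states $\pi\rho\pi^\dagger$, where $\pi$ runs over the permutations of the $n$ sites. Each member has coherent information $I_c(\rho)$, and the average $\omega$ is permutation-invariant. By \eqref{eq:gap},
\[
I_c(\rho)-I_c(\omega)=I(U:E^n)-I(U:B^n)\le\Po((\cN^c)^{\otimes n}).
\]
Together with \eqref{eq:PI} this proves \eqref{eq:nQ}. Inserting \eqref{eq:nQ} into \eqref{eq:HL} proves \eqref{eq:nP}.

For \eqref{eq:nC}, take an optimal pure-state ensemble and adjoin a uniformly random permutation to its label. By concavity of the entropy, the new ensemble is also optimal. Its average $\omega$ is permutation-invariant. Pure inputs have $I_c=0$, so \eqref{eq:gap} gives $I(U:B^n)=I(U:E^n)+I_c(\omega)$, and \eqref{eq:PI} applies again. Finally, divide by $n$ and let $n\to\infty$.
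\end{proof}

In the language of partial orders, an $\epsilon$-regularized less noisy channel satisfies
\[
Q(\cN)\le\Qo(\cN)+\epsilon,\qquad P(\cN)\le\Qo(\cN)+2\epsilon.
\]
For $\epsilon=0$ this is Watanabe's theorem. The same method bounds superadditivity between different channels.

\begin{corollary}\label{cor:multi}
For finite-dimensional channels $\cN_1,\dots,\cN_r$,
\begin{equation}
Q(\cN_1\otimes\dots\otimes\cN_r)\le\sum_{i=1}^r\Qo(\cN_i)+P(\cN_1^c\otimes\dots\otimes\cN_r^c).
\end{equation}
\end{corollary}

\begin{proof}
Let $\rho$ be a state on $(A_1\cdots A_r)^k$, and let $\sigma_i$ be the average of its $k$ marginals on $A_i$. Take $\rho^{\otimes m}$, put $n=km$, and permute the $n$ copies of each $A_i$ uniformly and independently. Every member of this ensemble has coherent information $mI_c(\rho)$.

The average $\omega_n$ is permutation-invariant on $(A_1\cdots A_r)^n$. With probability tending to one, the $2r$ systems at two given sites come from distinct copies of $\rho$. Conditioned on this event, their state is $\sigma\otimes\sigma$ with $\sigma=\bigotimes_i\sigma_i$. Lemma~\ref{lem:twosite} gives $I_c(\omega_n)=nI_c(\sigma)+o(n)$, so \eqref{eq:gap} becomes
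\begin{equation}\label{eq:shuffle}
\frac1n\bigl[I(U:E^n)-I(U:B^n)\bigr]\longrightarrow\frac1kI_c(\rho)-I_c(\sigma)\qquad(m\to\infty).
\end{equation}
The left side is at most $P(\bigotimes_i\cN_i^c)$, and $I_c(\sigma)\le\sum_i\Qo(\cN_i)$. Take the supremum over $k$ and $\rho$.
\end{proof}

\subsection{An identity, and comparison to earlier bounds}

The ensembles in \eqref{eq:shuffle} are special, because their averages resemble independent inputs. The following restriction is modelled on the notion of stealth \cite{HK}. We use it only as an entropic definition.

\begin{definition}
Let $\sigma$ be a state on $A$. A sequence of ensembles on $A^n$, for $n$ in an unbounded set, is \emph{$\sigma$-admissible} if its averages satisfy $D(\bar\rho_n\|\sigma^{\otimes n})=o(n)$. We define $P_\sigma(\cN^c)$ as the supremum of $\limsup_n\frac1n[I(U:E^n)-I(U:B^n)]$ over $\sigma$-admissible sequences.
\end{definition}

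\begin{theorem}\label{thm:exact}
Every finite-dimensional channel satisfies
\begin{equation}\label{eq:exact}
Q(\cN)=\sup_\sigma\,\{I_c(\sigma)+P_\sigma(\cN^c)\}.
\end{equation}
Moreover, $0\le P_\sigma(\cN^c)\le\min\{P(\cN^c),P_E(\cN^c)\}\le M(\cN^c)$ for every $\sigma$.
\end{theorem}

\begin{proof}
Use the ensembles from the preceding proof with $r=1$. The one-site marginal of $\omega_n$ is then exactly $\sigma$. Lemma~\ref{lem:twosite} for the identity channel gives
\begin{equation}\label{eq:admissible}
D(\omega_n\|\sigma^{\otimes n})=nH(\sigma)-H(\omega_n)=o(n).
\end{equation}
So the sequence is $\sigma$-admissible, and \eqref{eq:shuffle} shows $\frac1kI_c(\rho)\le I_c(\sigma)+P_\sigma(\cN^c)$. This proves ``$\le$'' in \eqref{eq:exact}.

Conversely, take any $\sigma$-admissible sequence, and let $\sigma_n$ be the average one-site marginal of $\bar\rho_n$. For every channel $\Lambda$,
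\[
D\bigl(\Lambda^{\otimes n}(\bar\rho_n)\|\Lambda(\sigma)^{\otimes n}\bigr)
=\bigl[nH(\Lambda(\sigma_n))-H(\Lambda^{\otimes n}(\bar\rho_n))\bigr]+nD(\Lambda(\sigma_n)\|\Lambda(\sigma)).
\]
Both terms on the right are nonnegative, and the left side is $o(n)$ by data processing. Hence $\sigma_n\to\sigma$ and $H(\Lambda^{\otimes n}(\bar\rho_n))=nH(\Lambda(\sigma))+o(n)$. Equation \eqref{eq:gap} now reads
\begin{equation}\label{eq:adm2}
I(U:E^n)-I(U:B^n)=\sum_up_uI_c(\rho_u)-nI_c(\sigma)+o(n).
\end{equation}
Since $I_c(\rho_u)\le nQ(\cN)$, this proves ``$\ge$''.

The bounds $0\le P_\sigma\le P\le R$ are immediate. For the comparison with $P_E$ we telescope as in \cite{CLS,HL}. With $Z_i=UE_1\cdots E_{i-1}B_{i+1}\cdots B_n$,
\[
\sum_up_uI_c(\rho_u)=\sum_i[H(B_i|Z_i)-H(E_i|Z_i)]\le\sum_i[H(B_i)-H(E_i)]+nP_E(\cN^c).
\]
The sum $\sum_iH(B_i)$ lies between $H(B^n)$ and $nH(\cN(\sigma_n))$, and likewise for $E$. So the last sum equals $nI_c(\sigma)+o(n)$, and \eqref{eq:adm2} finishes the proof.
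\end{proof}

\section{Tightness via symmetric side channels}\label{sec:tight}

\begin{theorem}\label{thm:tight}
For every odd prime $p$ there is a finite-dimensional channel $\cN_p$ for which the eight values in \eqref{eq:table} hold up to additive errors bounded independently of $p$.
\end{theorem}

The channel switches between a symmetric side channel \cite{SSW} and a random channel that contains Clifford versions of the rocket channel of Smith and Smolin \cite{SS}. Switch constructions with rocket channels have been used before to exhibit superadditivity \cite{ES,SiSt}. Here we need matching upper bounds on the regularized capacities, and the remaining components are chosen to provide them. In this section $X$, $Y$ and $V$ denote arbitrary finite-dimensional quantum systems.

\subsection{Channels from symplectic subspaces}

Let $A$ consist of $t$ qudits of dimension $p$. Its Weyl operators $P_z$ are indexed by $z\in\Fp^{2t}$, with symplectic form $[\cdot,\cdot]$. For a subspace $W$ with symplectic complement $W^\perp$, let $\cT_W$ be the average of the conjugations by $P_z$ over $z\in W^\perp$. This map fixes $P_z$ for $z\in W$ and annihilates all other Weyl operators. Thus $\cT_W\cT_{W'}=\cT_{W\cap W'}$. For a state $\rho_{AX}$ put
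\[
G_X(W)=t\log p-H(A|X)_{\cT_W(\rho)}\ \ge 0.
\]
We write $G_\emptyset$ when $X$ is trivial. Part (b) below is the known strong subadditivity for commuting conditional expectations; see \cite{GJL}.

\begin{lemma}\label{lem:G}
\begin{enumerate}
\item[(a)] If $W'\subseteq W$, then $0\le G_X(W)-G_X(W')\le(\dim W-\dim W')\log p$.
\item[(b)] $G_X(W+W')+G_X(W\cap W')\ge G_X(W)+G_X(W')$.
\item[(c)] For a state $\rho_{AXV}$, the difference $G_{XV}(W)-G_X(W)$ lies in $[0,2t\log p]$ and is nondecreasing in $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $W'\subseteq W$ we have
\[
G_X(W)-G_X(W')=H(\cT_{W'}\rho)-H(\cT_W\rho)=D(\cT_W\rho\|\cT_{W'}\rho).
\]
Moreover, $\cT_{W'}\rho$ is a mixture of $p^{\dim W-\dim W'}$ unitary conjugates of $\cT_W\rho$. This proves (a). For (b), apply $\cT_W$ to both arguments of $D(\cT_{W+W'}\rho\|\cT_{W'}\rho)$. The difference in (c) equals $I(V:A|X)$ evaluated on $\cT_W\rho$, so (c) follows from data processing.
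\end{proof}

Each subspace $W$ defines a channel. Choose a symplectic basis adapted to $W$ and a Clifford unitary implementing the change of basis \cite{Gross}. After this unitary, $A=A_BA_ZA_E$, and $W$ labels the products of arbitrary Weyl operators on $A_B$ with diagonal ones on $A_Z$. The channel sends $A_B$ to the receiver and $A_E$ to the environment, and copies the standard basis of $A_Z$ to both.

If the three parts have $t_B,t_Z,t_E$ qudits, then $G_X(W)=(t_B+t_Z)\log p-H(B|X)$ and $G_X(W^\perp)=(t_E+t_Z)\log p-H(E|X)$. Since $t_B-t_E=\dim W-t$,
\begin{equation}\label{eq:CW}
H(BX)-H(EX)=G_X(W^\perp)-G_X(W)+(\dim W-t)\log p.
\end{equation}
When $W$ is random, we always announce it to both receiver and environment. Then \eqref{eq:CW} holds with the right side averaged over $W$.

For a pair of qudits, write vectors as $(x,y)$ with $x,y\in\Fp^2$. Draw $v,w$ independently and uniformly from $\Fp^2\setminus\{0\}$, and define the \emph{rocket subspace}
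\begin{equation}\label{eq:rocket}
L=\{([w,y]\,v,\;y):y\in\Fp^2\},\qquad\text{so that}\qquad L^\perp=\{(x,\;[v,x]\,w):x\in\Fp^2\}.
\end{equation}
For $x,y\ne0$ we have
\begin{equation}\label{eq:probs}
\Pr[(x,0)\in L]=0,\qquad\Pr[(0,y)\in L]=\frac1{p+1},\qquad\Pr[(x,y)\in L]=\frac{p}{(p+1)(p^2-1)}\le\frac1{p^2}.
\end{equation}
The same holds for $L^\perp$ with the two qudits exchanged. Let $L_n$ be the direct sum of $n$ independent rocket subspaces on $n$ pairs. The next estimate follows the purity argument of \cite{SS}.

\begin{lemma}\label{lem:purity}
For every state on $n$ pairs, $\Ex\,G_\emptyset(L_n)$ and $\Ex\,G_\emptyset(L_n^\perp)$ are at most $n\log3$.
\end{lemma}

\begin{proof}
Bounding the entropy from below by the R\'enyi entropy of order two gives $G_\emptyset(W)\le\log\sum_{z\in W}|\tr\rho P_z|^2$. By \eqref{eq:probs}, a vector $z=(x_i,y_i)_{i\le n}$ satisfies
\[
\Pr[z\in L_n]\le\prod_{i=1}^n\bigl(\mathbf 1[x_i=y_i=0]+p^{-1}\mathbf 1[x_i=0]+p^{-2}\bigr).
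\]
Expand the product into $3^n$ terms. Each is $p^{-j}$ times the indicator that $z$ is supported on a certain set of $j$ qudits. The sum of $|\tr\rho P_z|^2$ over such $z$ is $p^j$ times the purity of a marginal, so each term contributes at most one. Jensen's inequality proves the claim for $L_n$, and $L_n^\perp$ is treated in the same way.
\end{proof}

Now take $t=6$, with three pairs $A_1C_1$, $A_2C_2$, $A_3C_3$. Let $\cW$ be the channel of the following random subspace $W$:
\begin{itemize}
\item with probability $1/7$, $W=L_3$;
\item with probability $2/7$ each, $W$ is a uniformly random subspace of dimension $3$, $8$ or $10$.
\end{itemize}
Let $\bar G_j(X)$ be the average of $G_X(W)$ over all subspaces of dimension $j$. Define
\[
\kappa_j(X)=\bar G_j(X)-\bar G_{j-1}(X),\qquad r(X)=\Ex[G_X(L_3^\perp)-G_X(L_3)],\qquad J=\{3,5,6,7,8,10\}.
\]
Write $g(X)=H(BX)-H(EX)$ for the outputs of $\cW$. The last three choices of $W$ contribute $(\bar G_9-\bar G_3)+(\bar G_4-\bar G_8)+(\bar G_2-\bar G_{10})+3\log p$ to \eqref{eq:CW}, with weight $2/7$. Therefore
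\begin{equation}\label{eq:g}
7g(X)=r(X)+6\log p-2\sum_{j\in J}\kappa_j(X).
\end{equation}

Lemma~\ref{lem:G} gives
\begin{equation}\label{eq:kappa}
0\le\kappa_1(X)\le\dots\le\kappa_{12}(X)\le\log p,\qquad\kappa_j(X)\le\kappa_j(XV).
\end{equation}
Indeed, the outer bounds follow from (a) and the last inequality from (c), applied to a uniformly random pair of nested subspaces. The ordering follows from (b), applied to a uniformly random pair of $j$-dimensional subspaces that meet in dimension $j-1$.

\subsection{Upper bounds}

\begin{lemma}\label{lem:upper}
We have $\Qo(\cW)\le\frac17(6\log p+\log27)$ and $\Po(\cW^c)\le\frac27\log27$. Moreover, for every state $\rho_{AXV}$,
\begin{equation}\label{eq:gamma}
I(V:E|X)-I(V:B|X)\le\gamma:=\frac{\log p}7\Bigl(1+\frac{36}p\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:purity} gives $|r(\emptyset)|\le\log27$ for every input. The first claim follows from \eqref{eq:g} and $\kappa_j\ge0$. For a classical label $U$, the value $r(U)$ is an average over the ensemble members, so $|r(U)|\le\log27$. Since $I(U:E)-I(U:B)=g(U)-g(\emptyset)$, the second claim follows from \eqref{eq:g} and $\kappa_j(U)\ge\kappa_j(\emptyset)$.

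For \eqref{eq:gamma}, let $\Delta$ denote the change in a quantity when $X$ is replaced by $XV$. The left side of \eqref{eq:gamma} is $\Delta g$. For $b\in\Fp^{12}$ set
\[
\varphi(b)=\Delta G(b^\perp)-\Delta G(\Fp b).
\]
As $\Fp b\subseteq b^\perp$, Lemma~\ref{lem:G}(c) gives $0\le\varphi(b)\le12\log p$. Draw $L_3$, and then draw $b$ uniformly from $L_3$. We have $\Fp b\subseteq L_3$ and $L_3^\perp\subseteq b^\perp$, so the same lemma gives $\Delta r\le\Ex\varphi(b)$.

By \eqref{eq:rocket}, all six components of $b$ are nonzero with probability $(1-1/p)^3\ge1-3/p$. By \eqref{eq:probs}, each vector with this property has probability at most $(p^{-2}p^{-2})^3=p^{-12}$. Hence $\Ex\varphi(b)$ is at most the uniform average of $\varphi$ over nonzero vectors, plus $36(\log p)/p$. That uniform average equals $\Delta\bar G_{11}-\Delta\bar G_1$. Thus
\[
\Delta r\le\sum_{j=2}^{11}\Delta\kappa_j+\frac{36\log p}p.
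\]
Insert this into \eqref{eq:g}, and drop the nonpositive terms $-\Delta\kappa_6$, $-\Delta\kappa_7$, $-\Delta\kappa_8$. We obtain
\[
7\Delta g\le\Delta\Phi+\frac{36\log p}p,\qquad
\Phi=\kappa_2-\kappa_3+\kappa_4-\kappa_5+\kappa_9-\kappa_{10}+\kappa_{11}.
\]
By the ordering in \eqref{eq:kappa}, the alternating sum $\Phi$ lies in $[0,\log p]$ for every side system. So $\Delta\Phi\le\log p$.
\end{proof}

Let $\cS$ be the channel with two input registers, each of dimension $p^{4p}$, that sends one of them to the receiver and the other to the environment. A fair coin, announced to both, decides which is which. After relabelling the environment's coin, $\cS^c=\cS$. We set
\[
\cN_p=\cW\oplus\cS.
\]
This channel measures which summand its input lies in, announces the result to both outputs, and applies the corresponding channel.

For such a direct sum, the announced results cancel from the coherent and the private information. Consequently, $\Qo$ and $\Po$ of $\cN_p^{\otimes n}$ are the maxima of their values on the channels $\cW^{\otimes k}\otimes\cS^{\otimes(n-k)}$, and likewise for the complements (compare \cite{FW}). Both quantities vanish for $\cS$. Lemma~\ref{lem:upper} and \eqref{eq:HL} therefore give
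\begin{equation}\label{eq:single}
\Qo(\cN_p)\le\Po(\cN_p)\le12\ell+O(1),\qquad\Qo(\cN_p^c)\le\Po(\cN_p^c)=O(1).
\end{equation}

Next, consider any input to $\cW^{\otimes k}\otimes\cS^{\otimes(n-k)}$ with a reference system $V$. Let $\tilde B$ and $\tilde E$ be the two outputs of $\cS^{\otimes(n-k)}$. Since $\cS^c=\cS$, we have $I(V:E^k\tilde E)=I(V:E^k\tilde B)$. With $Z_i=\tilde BE_1\cdots E_{i-1}B_{i+1}\cdots B_k$, the chain rule and \eqref{eq:gamma} yield
\[
I(V:E^k\tilde E)-I(V:B^k\tilde B)=\sum_{i=1}^k[I(V:E_i|Z_i)-I(V:B_i|Z_i)]\le n\gamma.
\]
For classical $V$ this bounds the private information of the complement. If $V$ purifies the input, the left side is twice the coherent information of the complement. Hence
\begin{equation}\label{eq:compl}
P(\cN_p^c)\le\gamma=2\ell+o(1),\qquad Q(\cN_p^c)\le\gamma/2=\ell+o(1),
\end{equation}
where $o(1)$ now refers to $p\to\infty$.

\subsection{Lower bounds}

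\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The maximally mixed input to $\cW$ has $G_\emptyset\equiv0$. By \eqref{eq:g}, $\Qo(\cN_p)\ge12\ell$. Together with \eqref{eq:single}, this settles the four single-letter entries.

For the other entries, let $X=X_1X_2$ and $Y=Y_0Y_1Y_2Y_3$ consist of qudits. Let $u=(a,b_1,b_2,b_3)$ be uniform, where $a\in\Fp$ and each $b_i$ labels one of the $p^2$ Bell states. Define $\rho_u$ on $AXY$ as the following product:
\begin{itemize}
\item $A_1X_1$ and $A_3Y_0$ are in fixed Bell states;
\item $A_2X_2$ is in the state $\frac1p\sum_{c\in\Fp}|c+a\rangle\langle c+a|\otimes|c\rangle\langle c|$;
\item $C_iY_i$ is in the Bell state $b_i$, for $i=1,2,3$.
\end{itemize}
In the average $\bar\rho$, the last four factors are maximally mixed.

For each of these states and each $Z\in\{X,Y\}$, the marginal on $AZ$ is a stabilizer state that is maximally mixed on $Z$. Its stabilizer group therefore projects injectively onto a subspace $S\subseteq\Fp^{12}$. The map $\cT_W$ retains exactly the stabilizers that project into $W$. Hence
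\begin{equation}\label{eq:stab}
G_Z(W)=\dim(S\cap W)\log p.
\end{equation}

Let $s=\dim S$, and let $W$ be uniform of dimension $j$. If $s+j\le12$, the expected number of lines in $S\cap W$ is
\[
\frac{(p^s-1)(p^j-1)}{(p-1)(p^{12}-1)}\le\frac1{p-1}.
\]
If $s+j>12$, apply this to $S^\perp$ and $W^\perp$, using $\dim(S\cap W)=s+j-12+\dim(S^\perp\cap W^\perp)$. In both cases $\Ex\dim(S\cap W)=\max\{0,s+j-12\}+O(1/p)$, and so
\[
\kappa_j(Z)=\mathbf 1[j\ge13-s]\,\log p+o(1).
\]

Write $\mathsf A_i$ and $\mathsf C_i$ for the planes belonging to $A_i$ and $C_i$, and $\mathsf D_2$ for the line of diagonal Weyl operators on $A_2$. By \eqref{eq:rocket} and \eqref{eq:probs}, the $i$th pair contributes to $r(Z)/\log p$ according to the part of $S$ that lies in it. The contribution is $1$ for $\mathsf A_i$, it is $-1$ for $\mathsf C_i$, it is $1/(p+1)$ for $\mathsf D_2$, and it is $0$ if the part is zero or everything. Equation \eqref{eq:g} gives the following values. The last three columns are in units of $\log p$, up to $O(1/p)$.
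\begin{center}
\begin{tabular}{cclcccc}
\toprule
state&$Z$&$S$&$s$&$r(Z)$&$\sum_{j\in J}\kappa_j(Z)$&$7g(Z)$\\
\midrule
$\bar\rho$&$X$&$\mathsf A_1$&2&$1$&0&$7$\\
$\bar\rho$&$Y$&$\mathsf A_3$&2&$1$&0&$7$\\
$\rho_u$&$X$&$\mathsf A_1\oplus\mathsf D_2$&3&$1$&1&$5$\\
$\rho_u$&$Y$&$\mathsf A_3\oplus\mathsf C_1\oplus\mathsf C_2\oplus\mathsf C_3$&8&$-2$&5&$-6$\\
\bottomrule
\end{tabular}
\end{center}

Take $p$ independent copies of the ensemble. Send the $A$ systems through $p$ uses of $\cW$, and place $X^p$ and $Y^p$ in the two registers of a single use of $\cS$. This takes $p+1$ uses of $\cN_p$. Averaging over the coin of $\cS$, each copy contributes $\frac12(g(X)+g(Y))$ to the coherent information. The contribution is $14\ell+o(1)$ for $\bar\rho$ and $-\ell+o(1)$ for every $\rho_u$. Since $\ell/p\to0$, these values and \eqref{eq:gap} give
\[
Q(\cN_p)\ge14\ell-o(1),\qquad Q(\cN_p^c)\ge\ell-o(1),\qquad P(\cN_p)\ge15\ell-o(1).
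\]
Finally, \eqref{eq:Q} and \eqref{eq:P}, combined with \eqref{eq:single} and \eqref{eq:compl}, give the remaining estimates
\[
Q(\cN_p)\le14\ell+O(1),\qquad P(\cN_p)\le15\ell+O(1),\qquad P(\cN_p^c)\ge2\ell-O(1).\qedhere
\]
\end{proof}

Letting $p\to\infty$ restricts all bounds of the same shape as ours.

\begin{corollary}\label{cor:coeff}
Let $a,b,c$ be real constants.
\begin{enumerate}
\item[(i)] If $Q(\cN)\le\Qo(\cN)+aQ(\cN^c)+bP(\cN^c)+c$ for all finite-dimensional channels, then $a+2b\ge2$.
\item[(ii)] If $P(\cN)\le\Po(\cN)+aQ(\cN^c)+bP(\cN^c)+c$ for all finite-dimensional channels, then $a+2b\ge3$.
\end{enumerate}
\end{corollary}

The bounds \eqref{eq:Q} and \eqref{eq:P} have $(a,b)=(0,1)$ and $(1,1)$, so they meet these conditions with equality.

\subsection{A separation from the earlier bounds}

The same building block shows that the new correction term can be much smaller than the one in \eqref{eq:old}.

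\begin{proposition}\label{prop:sep}
For every odd prime $p$ there is a finite-dimensional channel $\cN$ with $P(\cN^c)\le2$ and $M(\cN^c)\ge\log p$.
\end{proposition}

\begin{proof}
Let $\cN$ be the direct sum of the channel of one rocket subspace and the channel that hands a qubit to the environment. By Lemma~\ref{lem:purity}, $k$ uses of the first summand give the environment Holevo information at most $k\log3$. Each use of the second summand adds at most two bits. Hence $P(\cN^c)\le2$.

Two orthogonal inputs to the second summand show that $R(\cN^c)=\infty$. For the first summand, let $V$ be maximally entangled with the first qudit and let the second qudit be maximally mixed. Then \eqref{eq:rocket} and \eqref{eq:stab} give $I(V:E)=\log p$ and $I(V:B)=0$. So $P_E(\cN^c)\ge\log p$.
\end{proof}

\section{Outlook and open problems}\label{sec:outlook}

The correction $P(\cN^c)$ is itself a regularized quantity. Our bounds therefore do not compute capacities on their own, although any upper bound on $P(\cN^c)$ can be inserted into them.

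Corollary~\ref{cor:coeff} does not determine all valid linear bounds. The least $b$ such that $P(\cN)\le\Po(\cN)+bP(\cN^c)$ for all channels lies in $[3/2,2]$, and we do not know its value. We also do not know whether some multiple of $Q(\cN^c)$ bounds $Q(\cN)-\Qo(\cN)$; the factor would have to be at least two. Finally, the channels $\cN_p$ are very large, and small examples with nearly the same ratios would be of interest.

\appendix
\section{Energy-constrained capacity bounds}\label{app:energy}

In the energy-constrained bounds of \cite[Appendix C]{HL}, the constraint is lost or relaxed on the right-hand side. Our argument retains it, because permutations preserve the total energy.

We work in the setting of \cite{WQ}, with separable Hilbert spaces. Let $K\ge0$ be an observable on $A$ with lowest eigenvalue zero, and let $\mathsf E>0$. We assume the Gibbs and finite output entropy conditions
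\begin{equation}\label{eq:gibbs}
\tr e^{-\beta K}<\infty\quad\text{for all }\beta>0,\qquad\sup_{\tr K\tau\le\mathsf E}H(\cN(\tau))<\infty.
\end{equation}
Both are automatic in finite dimension. They imply that every input of finite energy has finite entropy at the input and at both outputs. For the receiver, mix the input with a ground state and use concavity. For the environment, use $H(\cN^c(\tau))\le H(\tau)+H(\cN(\tau))$.

Let $K_n$ be the sum of $K$ over $n$ sites. The quantities $\Qo_{\mathsf E}$, $Q_{\mathsf E}$ and $P_{\mathsf E}$ are given by the entropic formulas of Section~\ref{sec:def}, with the average input on $A^n$ restricted by $\tr K_n\bar\rho\le n\mathsf E$.

\begin{theorem}
Under \eqref{eq:gibbs},
\begin{equation}
Q_{\mathsf E}(\cN)\le\Qo_{\mathsf E}(\cN)+P_{\mathsf E}(\cN^c),\qquad
P_{\mathsf E}(\cN)\le Q_{\mathsf E}(\cN)+Q_{\mathsf E}(\cN^c).
\end{equation}
In particular, \eqref{eq:Q} and \eqref{eq:P} hold with the same constraint on every term.
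\end{theorem}

\begin{proof}
Let $\rho$ be a state on $A^k$ with $\tr K_k\rho\le k\mathsf E$. For $\lambda\ge k\mathsf E$, let $\rho_\lambda$ be its normalized projection onto the spectral subspace $K_k\le\lambda$. Then $\rho_\lambda$ obeys the same constraint, and $\rho_\lambda\to\rho$ as $\lambda\to\infty$.

The coherent information is the channel mutual information minus the input entropy. The former is lower semicontinuous in the input \cite{HS}. Under the Gibbs condition, the latter is continuous on states of bounded energy \cite{Win}. Hence $\liminf_\lambda I_c(\rho_\lambda)\ge I_c(\rho)$. We may thus assume that $\rho$ is supported on the $k$th tensor power of a finite-dimensional subspace.

Let $\sigma$ be the average one-site marginal of $\rho$, so that $\tr K\sigma\le\mathsf E$. The ensemble of permutations of $\rho^{\otimes m}$ obeys the constraint for $n=km$ uses. Its average $\omega_n$ satisfies \eqref{eq:admissible}, since that statement concerns only the finite-dimensional input. For $\Lambda\in\{\cN,\cN^c\}$, data processing gives
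\[
0\le nH(\Lambda(\sigma))-H(\Lambda^{\otimes n}(\omega_n))\le D(\omega_n\|\sigma^{\otimes n})=o(n).
\]
So \eqref{eq:shuffle} holds, and $\frac1kI_c(\rho)\le I_c(\sigma)+P_{\mathsf E}(\cN^c)$. This proves the first inequality.

For the second, consider the function $x\mapsto Q_x(\cN^c)$. It is finite and nondecreasing. Tensor products of inputs show that it is midpoint concave, and hence it is concave. If the members of an ensemble on $A^n$ have energies $nx_u$ with mean at most $n\mathsf E$, then \eqref{eq:gap} and Jensen's inequality give
\[
\frac1n\bigl[I(U:B^n)-I(U:E^n)\bigr]\le Q_{\mathsf E}(\cN)+\sum_up_uQ_{x_u}(\cN^c)\le Q_{\mathsf E}(\cN)+Q_{\mathsf E}(\cN^c).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BLS} Z. Baghali Khanian, D. Leung and G. Smith, From permutation symmetry to communication bounds and additivity, arXiv:2610.02176 (2026).
\bibitem{CKMR} M. Christandl, R. K\"onig, G. Mitchison and R. Renner, One-and-a-half quantum de Finetti theorems, Commun. Math. Phys. 273, 473 (2007).
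\bibitem{CLS} A. Cross, K. Li and G. Smith, Uniform additivity in classical and quantum information, Phys. Rev. Lett. 118, 040501 (2017).
\bibitem{DS} I. Devetak and P. W. Shor, The capacity of a quantum channel for simultaneous transmission of classical and quantum information, Commun. Math. Phys. 256, 287 (2005).
\bibitem{ES} D. Elkouss and S. Strelchuk, Superadditivity of private information for any number of uses of the channel, Phys. Rev. Lett. 115, 040501 (2015).
\bibitem{FW} M. Fukuda and M. M. Wolf, Simplifying additivity problems using direct sum constructions, J. Math. Phys. 48, 072101 (2007).
\bibitem{GJL} L. Gao, M. Junge and N. LaRacuente, Unifying entanglement with uncertainty via symmetries of observable algebras, arXiv:1710.10038 (2017).
\bibitem{Gross} D. Gross, Hudson's theorem for finite-dimensional quantum systems, J. Math. Phys. 47, 122107 (2006).
\bibitem{Hir} C. Hirche, Quantum estimation, channel orders, and private capacity, arXiv:2610.03706 (2026).
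\bibitem{HL} C. Hirche and F. Leditzky, Bounding quantum capacities via partial orders and complementarity, arXiv:2202.11688 (2022).
\bibitem{HRS} C. Hirche, C. Rouz\'e and D. Stilck Fran\c ca, On contraction coefficients, partial orders and approximation of capacities for quantum channels, Quantum 6, 862 (2022).
\bibitem{HS} A. S. Holevo and M. E. Shirokov, Mutual and coherent information for infinite-dimensional quantum channels, Probl. Inf. Transm. 46, 201 (2010).
\bibitem{HK} J. Hou and G. Kramer, Effective secrecy: reliability, confusion and stealth, Proc. IEEE ISIT (2014).
\bibitem{PG} M. Parentin and R. Ganardi, All about entanglement cost, arXiv:2612.27193 (2026).
\bibitem{Sch} L. Schmitt, A marginal bound on entanglement cost and classical capacity, arXiv:2612.24962 (2026).
\bibitem{SiSt} S. Singh and S. Strelchuk, Simultaneous superadditivity of the direct and complementary channel capacities, arXiv:2301.05142 (2023).
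\bibitem{Low} Single-letter quantum capacity of low-noise channels, arXiv:2612.22841 (2026).
\bibitem{Smith} G. Smith, Private classical capacity with a symmetric side channel and its application to quantum cryptography, Phys. Rev. A 78, 022306 (2008).
\bibitem{SS} G. Smith and J. A. Smolin, Extensive nonadditivity of privacy, Phys. Rev. Lett. 103, 120503 (2009).
\bibitem{SSW} G. Smith, J. A. Smolin and A. Winter, The quantum capacity with symmetric side channels, IEEE Trans. Inf. Theory 54, 4208 (2008).
\bibitem{Wat} S. Watanabe, Private and quantum capacities of more capable and less noisy quantum channels, Phys. Rev. A 85, 012326 (2012).
\bibitem{Wilde} M. M. Wilde, \emph{Quantum Information Theory}, 2nd ed., Cambridge University Press (2017).
\bibitem{WQ} M. M. Wilde and H. Qi, Energy-constrained private and quantum capacities of quantum channels, IEEE Trans. Inf. Theory 64, 7802 (2018).
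\bibitem{Win} A. Winter, Tight uniform continuity bounds for quantum entropies, Commun. Math. Phys. 347, 291 (2016).
\end{thebibliography}
\end{document}
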